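\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\J}{\mathrm{J}}
\newcommand{\JP}{\mathrm{J}_{\mathcal P}}
\newcommand{\JW}{\mathrm{J}_{\mathcal W}}
\newcommand{\JSD}{\mathrm{JSD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}_+}
\newcommand{\argmin}{\operatorname*{arg\,min}}

\begin{document}
\title{All Weighted MinHashes and the Only\\ Jaccard Index of Probability Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the extensions of MinHash from sets to weighted vectors. Consider the similarities that are collision probabilities of some hash, agree with the Jaccard index on sets with shared weights, and obey data processing. We prove that these are exactly the averages of one explicit family, indexed by a random nondecreasing curve. The family is infinite dimensional, and the weighted and probability Jaccard indices are its least and greatest members. On probability distributions it collapses to a point: the probability Jaccard index is the only hashable extension of the Jaccard index that obeys data processing. We also find the exact lower bound on the Jensen-Shannon divergence in terms of this index.
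\end{abstract}

\section{Introduction}

MinHash \cite{broder} assigns random keys to sets so that $A$ and $B$ receive the same key with probability $\J(A,B)=|A\cap B|/|A\cup B|$. Most data comes with weights, and two extensions to nonnegative vectors are in common use. Consistent weighted sampling \cite{manasse,ioffe} achieves
\[
\JW(x,y)=\frac{\sum_i\min(x_i,y_i)}{\sum_i\max(x_i,y_i)}.
\]
The $\mathcal P$-MinHash of Moulton and Jiang \cite{mj} returns $\argmin_i E_i/x_i$, where the $E_i$ are shared independent standard exponentials, and achieves
\[
\JP(x,y)=\sum_{i:\,x_i,y_i>0}\frac{1}{\sum_j\max(x_j/x_i,\ y_j/y_i)}.
\]
The same coupling is studied in \cite{angel,daliri}, and \cite{ertl} gives fast implementations.

Moulton and Jiang proved that $\JP$ is Pareto optimal among sampling methods, and argued that it is the natural Jaccard index of probability distributions. Pareto optimality leaves room for competitors, however, and does not address hashes that return something other than a sample. We ask what all the possible extensions are.

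Throughout, a \emph{vector} is nonzero, nonnegative and finitely supported, on a countably infinite alphabet unless we say otherwise. We write $|x|$ for its total mass, $x_A$ for its restriction to $A$, and $e_i$ for a unit vector. A \emph{channel} is a map $(Kx)_j=\sum_i x_iK_{ij}$ whose rows are finitely supported probability vectors. We ask three things of a similarity $S$.
\begin{itemize}
\item[(H)] \emph{Hashable.} On every finite list of vectors there is a random function $h$ with $\Pr[h(x)=h(y)]=S(x,y)$.
\item[(J)] \emph{Jaccard on sets with shared weights.} Whenever $x_A,x_B\ne0$, $S(x_A,x_B)=|x_{A\cap B}|/|x_{A\cup B}|$.
\item[(D)] \emph{Data processing.} $S(Kx,Ky)\ge S(x,y)$ for every channel $K$.
\end{itemize}
Property (J) is the formula of Chum et al.\ \cite{chum} for global weights. Property (D) says that discarding information, for instance by merging two words, cannot make two documents less alike. It implies that $S$ is unchanged by relabeling elements, or by \emph{splitting} an element in the same proportions in both vectors, since these channels can be undone. Property (H) places no restriction on the range of the hash or on how it is computed.

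The primary result is a complete list of the similarities with these properties (Theorem~\ref{main}). Each is an average of collision probabilities of Algorithm~\ref{alg}, and each lies between $\JW$ and $\JP$. The single value $S(e_1,2e_1)=1/2$ forces $S=\JW$. The two values $S(e_1,2e_1)=S(e_1,3e_1)=1$ force $S=\JP$.

For probability distributions we prove more. On any finite alphabet of at least three elements, (H) and (J) alone determine the hash, which must be $\mathcal P$-MinHash (Theorem~\ref{unique}). Given (D), it is enough to match the ordinary Jaccard index on uniform distributions, and the conclusion is stable under small errors. Finally, we solve the variational problem relating $\JP$ to the Jensen-Shannon divergence, which \cite{mj} approached numerically.

The closest earlier structure theorem is due to Broder and Mitzenmacher \cite{bm}, who showed that sampling schemes achieving $\J$ on sets come from min-wise independent permutations. Charikar \cite{charikar} gave necessary conditions for (H), and Bavarian et al.\ \cite{bavarian} found the best worst-case collision probability at a given total variation distance. Yellott \cite{yellott} characterized the exponential race assuming independent additive noise, and Oberst and Sontag \cite{oberst} showed that it has a monotonicity property they call counterfactual stability. Here neither independence nor monotonicity of the hash is assumed. The form of our question comes from the theorems of \v{C}encov \cite{cencov} and Petz \cite{petz} on Riemannian metrics that obey data processing.

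\section{$a$-MinHash and its Match Probability}

A \emph{growth curve} is a random, nondecreasing, right-continuous function $a:[0,\infty)\to[0,\infty)$ with $\E\,a(t)=t$ for all $t$. Let $a^{-1}(v)=\min\{t:a(t)\ge v\}$, with $\min\emptyset=\infty$.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Shared}{shared}
\Input{Vector $x$}
\Shared{For each element $i$, a unit rate Poisson process $u_{i1}<u_{i2}<\cdots$ and copies $a_{i1},a_{i2},\dots$ of $a$, all independent}
\ForEach{point $(i,k)$ with $x_i>0$}{
$t_{ik}\leftarrow a_{ik}^{-1}(u_{ik}/x_i)$\;}
\Return{$\argmin_{(i,k)}t_{ik}$}
\caption{$a$-MinHash.}
\label{alg}
\end{algorithm}

In Algorithm~\ref{alg}, we say the point $(i,k)$ \emph{fires} at time $t_{ik}$. It has fired by time $t$ exactly when $u_{ik}\le x_ia_{ik}(t)$. The firing times of element $i$ therefore form a Poisson process of rate $x_i$. So there is a unique first point, and it belongs to $i$ with probability $x_i/|x|$.

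Call the collision probability $\J_a(x,y)$, and define
\[
\Lambda(s,t)=\sum_i\E\max\big(x_ia(s),\ y_ia(t)\big).
\]
This is the mean number of points that have fired for $x$ by time $s$ or for $y$ by time $t$. We set it to $\infty$ if $s$ or $t$ is infinite. Recall that Kendall's tau of a random pair $(X,Y)$ is $\E\operatorname{sign}((X-X')(Y-Y'))$, where $(X',Y')$ is an independent copy.

\begin{theorem}\label{match}
$\J_a(x,y)$ is Kendall's tau of the pair with $\Pr[X>s,Y>t]=e^{-\Lambda(s,t)/2}$. It also equals
\begin{equation}\label{mecke}
\sum_{i:\,x_i,y_i>0}\int_0^\infty \E\, e^{-\Lambda(a^{-1}(u/x_i),\,a^{-1}(u/y_i))}\,du .
\end{equation}
\end{theorem}
\begin{proof}
Color each point red or blue with a fair coin. Let $X$ and $Y$ be the first red firing times for $x$ and $y$. They have the stated law, and the blue times $(X',Y')$ are an independent copy. The two winning points share a color exactly when $(X-X')(Y-Y')>0$. This always happens if they are the same point, and otherwise it has probability $1/2$. Hence tau equals $\J_a$.

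A point firing at times $(s,t)$ wins both races if no other point precedes it in either, which has probability $e^{-\Lambda(s,t)}$. Summing over points with the Mecke formula gives \eqref{mecke}.
\end{proof}

The link between a shared extreme point and Kendall's tau was found for max-stable vectors by Dombry, Ribatet and Stoev \cite{drs}. It lets us use a standard comparison \cite{nelsen}, for which we also need the case of equality.

\begin{lemma}\label{tau}
Let $\mu_1,\mu_2$ be laws on the plane with the same continuous marginals and with survival functions $F_1\le F_2$. Then their taus satisfy $\tau_1\le\tau_2$. If $\tau_1=\tau_2$, then $F_1=F_2$ on the supports of both laws.
\end{lemma}
\begin{proof}
Let $C_i$ be the distribution functions, so that $C_2-C_1=F_2-F_1$. Put $b_{ij}=\int F_j\,d\mu_i=\int C_i\,d\mu_j$. Since $\tau_i=4b_{ii}-1$, passing through $b_{12}$ gives
\[
\tau_2-\tau_1=4\int(F_2-F_1)\,d(\mu_1+\mu_2).
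\]
The integrand is continuous and nonnegative.
\end{proof}

\begin{theorem}\label{easy}
Every $\J_a$, and every average of them, satisfies (H), (J) and (D).
\end{theorem}
\begin{proof}
(H) holds by construction. The vectors $x_A$ and $x_B$ collide exactly when the first point of $x_{A\cup B}$ lies in $A\cap B$, which gives (J). The function $(v,w)\mapsto\E\max(va(s),wa(t))$ is homogeneous and subadditive, so a channel can only lower $\Lambda$. A channel also preserves $|x|$ and $|y|$, and so the marginals. Lemma~\ref{tau} gives (D).

On a finite list the hashable similarities form a polytope. Thus all three properties survive averages and pointwise limits.
\end{proof}

\section{Intuition about $\J_a$}

The curve controls how weight is traded for time. With the \emph{straight line} $a(t)=t$, a point fires at $u_{ik}/x_i$, and extra weight makes the same points fire sooner. Only the first point of each element matters, so this is $\mathcal P$-MinHash and $\J_a=\JP$.

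At the other extreme is the \emph{single jump} $a(t)=e^V\mathbf 1\{t\ge V\}$, with $V$ a standard exponential. The pairs $(V_{ik},u_{ik}e^{-V_{ik}})$ form a unit Poisson process on the quadrant. A point fires at its first coordinate if its second is at most $x_i$, and otherwise never. Extra weight now admits new points without moving the old ones. This is rejection sampling, and $\J_a=\JW$.

Other curves give new similarities. Let $a$ be the straight line with probability $\theta$ and the single jump otherwise. For $r\ge1$, formula \eqref{mecke} gives
\[
\J_a(e_1,re_1)=\frac{\theta r}{(2-\theta)r-(1-\theta)}+\frac{1-\theta}{r}.
\]
For different $\theta\in(0,1)$ these rational functions have different nonzero poles, so they are linearly independent. The family is therefore infinite dimensional.

\section{Uniqueness of $\JP$}

We now start from an unknown hash. The partitions of the set of all vectors form a compact space, so (H) provides one random partition with the right collision probability on every pair. We write $h(x)$ for the class of $x$. Each statement below involves countably many vectors and is meant almost surely.

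The first step is a weighted form of the argument in \cite{bm}. It shows that the hash conceals a sample.

\begin{lemma}\label{winner}
Suppose the collision probability of $h$ satisfies (J). For each $x$ there is exactly one $i$ in its support with $h(x)=h(x_ie_i)$. Call it the winner $G(x)$. Then $\Pr[G(x)=i]=x_i/|x|$, and $G(x_A)=G(x)$ whenever $G(x)\in A$. Vectors with different winners do not collide.
\end{lemma}
\begin{proof}
By (J), $h(ve_i)\ne h(we_j)$ for $i\ne j$. So the events $h(x)=h(x_ie_i)$ are disjoint, and their probabilities $x_i/|x|$ sum to $1$. This defines $G$ and proves the last claim. The event $h(x)=h(x_A)$ implies $G(x)=G(x_A)$, which implies $G(x)\in A$. The first and third events both have probability $|x_A|/|x|$, so all three coincide.
\end{proof}

For $i\neq j$, say $(i,v)$ \emph{beats} $(j,w)$ if $G(ve_i+we_j)=i$. By the lemma, the winner of a vector is the element that beats all its other elements. Every triple has a winner, so beating is transitive on distinct elements.

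Transitivity is very restrictive when only ratios of weights matter. The role of the third element in the next proof is familiar from Arrow's theorem \cite{arrow}.

\begin{theorem}\label{unique}
Let $h$ be a random hash of the probability distributions on $n\ge3$ elements, extended to vectors by normalizing. If its collision probability satisfies (J), then its collisions have the same joint law as those of $\mathcal P$-MinHash. In particular, its collision probability is $\JP$.
\end{theorem}
\begin{proof}
Let $B_{ij}(r)$ be the event that $i$ beats $j$ when their weights have ratio $r$. It has probability $r/(1+r)$. For distinct $i,j,k$, transitivity gives
\[
B_{ij}(r)\cap B_{jk}(s)\subseteq B_{ik}(rs),
\]
and the same inclusion holds for the three complements.

Fix $r<r'$ and let $N=B_{ij}(r)\setminus B_{ij}(r')$. On $N$, the event $B_{jk}(s)$ implies $B_{ik}(rs)$. By the inclusion for complements, this in turn implies $B_{jk}(sr/r')$. Repeating $m$ times,
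\[
\Pr[N]\le\frac1{1+s}+s\,(r/r')^m .
\]
Letting $m\to\infty$ and then $s\to\infty$ shows that $\Pr[N]=0$.

The events $B_{ij}(r)$ thus increase with $r$, and their probabilities are continuous in $r$. So $B_{ij}(r)=\{\theta_{ij}<r\}$, where $\theta_{ij}\in(0,\infty)$ is the infimum of the rational $r$ for which the event holds. We have $\theta_{ji}=1/\theta_{ij}$, and the two inclusions give $\theta_{ik}=\theta_{ij}\theta_{jk}$. Setting $\theta_{11}=1$, it follows that
\[
G(x)=\argmin_i\ \theta_{i1}/x_i .
\]
The identity $\Pr[\theta_{j1}>x_j/x_1\text{ for all }j\ne1]=x_1/|x|$ determines the joint law of the $\theta_{j1}$. The ratios $E_j/E_1$ satisfy the same identity, so $G$ has the law of $\mathcal P$-MinHash. Finally, $h(x)=h(e_{G(x)})$, so $h$ and $G$ have the same collisions.
\end{proof}

Three elements are needed, since on two elements every sampling method satisfies (J). With data processing, the hypothesis reduces to the ordinary Jaccard index.

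\begin{corollary}\label{only}
$\JP$ is the only similarity of probability distributions that satisfies (H) and (D) and equals $\J$ on uniform distributions.

Moreover, for every $\delta>0$ there is an $\epsilon>0$ with the following property. If $S$ satisfies (H) and (D) and is within $\epsilon$ of $\J$ on uniform distributions, then it is within $\delta$ of $\JP$ on all pairs, whatever their support sizes.
\end{corollary}
\begin{proof}
Suppose the error on uniform distributions is at most $\epsilon$. For rational $p$ with $\|x-y\|_1/2\le p\le1$, the pair $(x,y)$ is a channel image of $(p,1-p,0),(0,1-p,p)$. That pair is an image of two uniform distributions with Jaccard index $(1-p)/(1+p)$. Hence $1-S(x,y)\le\|x-y\|_1+\epsilon$. By (H), $1-S$ obeys the triangle inequality, so
\begin{multline}\label{lip}
|S(x,y)-S(x',y')|\\ \le\|x-x'\|_1+\|y-y'\|_1+2\epsilon .
\end{multline}
If $\epsilon=0$, splitting into equal pieces gives (J) for rational weights, and \eqref{lip} gives it for all weights. Theorem~\ref{unique} then shows $S=\JP$.

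Now suppose similarities $S_m$ have errors $\epsilon_m\to0$, but each differs from $\JP$ by more than $\delta$ on some pair. Fix an integer $r>8/\delta$. Group the elements of that pair into $r$ classes according to $y_i/(x_i+y_i)$, using intervals of length $1/r$. On each class, replace $x$ and $y$ by multiples of $x+y$ with the same masses. Each vector moves by at most $2/r$, and the result is a splitting of a pair on $r$ elements.

Along a subsequence these smaller pairs converge. By \eqref{lip}, applied to $S_m$ and to $\JP$, we have $\liminf|S_m-\JP|\ge\delta-8/r>0$ at the limiting pair. But the subsequence has a pointwise cluster point, which equals $\JP$ by the first part. This is a contradiction.
\end{proof}

\section{Classification of Weighted MinHashes}

Without scale invariance there are many solutions, and we have already seen all of them.

\begin{theorem}\label{main}
A similarity $S$ of vectors satisfies (H), (J) and (D) if and only if there are a probability measure $\pi$ and growth curves $a_\nu$ such that, for all $x$ and $y$,
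\[
S(x,y)=\int\J_{a_\nu}(x,y)\,d\pi(\nu).
\]
\end{theorem}

One direction is Theorem~\ref{easy}. For the other, fix $S$ with the three properties. We will recover a clock for each element, show that at small weights the clocks are nearly monotone, and then average over scales to obtain a growth curve. We begin with three lemmas.

\begin{lemma}\label{lower}
$S\ge\JW$, and $S$ is continuous in $\mathrm L_1$.
\end{lemma}
\begin{proof}
On three copies of the alphabet, consider the vectors $(\min(x,y),(x-y)_+,0)$ and $(\min(x,y),0,(y-x)_+)$. By (J) their similarity is $\JW(x,y)$. Merging the copies produces $x$ and $y$, so (D) gives the bound. The triangle inequality then gives
\[
|S(x,y)-S(x',y)|\le1-\JW(x,x')\le\frac{\|x-x'\|_1}{|x|}.\qedhere
\]
\end{proof}

We may therefore work with rational vectors. Let $\Q$ be the positive rationals. Divide the alphabet into two infinite sets, the working elements $I$ and the reference elements $R$. Average the law of $h$ over permutations of the first $m$ elements of $I$, and take a subsequential limit as $m\to\infty$. This leaves $S$ unchanged and makes the law invariant under all finite permutations of $I$. Write $v\sim_i w$ if $h(ve_i)=h(we_i)$.

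\begin{lemma}\label{clocks}
There are clocks $T_i(w)$, for $i\in I$ and $w\in\Q$, and a random law $\rho$, with the following properties.
\begin{enumerate}
\item Given $\rho$, the pairs $(T_i(\cdot),\sim_i)$ are independent with law $\rho$, and $T_i(w)$ is exponential with rate $w$.
\item For rational $x$ supported on $I$, $G(x)=\argmin_iT_i(x_i)$, where $T_i(0)=\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $(i,w)$ and give the other elements any weights $w_j\in\Q$. The probability that $(i,w)$ beats every member of a finite set $B$ is $w/(w+\sum_{j\in B}w_j)$. These numbers are the mixed moments of the indicators that $(i,w)$ beats $(j,w_j)$. So those indicators have the same joint law as in a race of independent exponentials.

Give weight $1$ to $R$ and weight $w$ to $I$. By the law of large numbers, $(i,w)$ beats a limiting fraction of $R$. Define $T_i(w)$ so that this fraction is $e^{-T_i(w)}$. The same comparison shows that the fraction of $I$ it beats is $e^{-wT_i(w)}$.

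On $I\times\{w\}$, beating is a linear order whose law is invariant under permutations. It is thus the uniformly random order, and in that order the fractions beaten are independent and uniform. Hence for each fixed $w$ the $T_i(w)$ are independent exponentials of rate $w$.

The pairs $(T_i(\cdot),\sim_i)$ are exchangeable, so de Finetti's theorem supplies $\rho$. The law of $T(w)$ under $\rho$ is the limit of the empirical laws of the $T_i(w)$, which is exponential of rate $w$. This proves part 1, and rules out ties between different elements. If $(i,v)$ beats $(j,w)$, it beats every reference element that $(j,w)$ does, so $T_i(v)\le T_j(w)$. This proves part 2.
\end{proof}

By Lemma~\ref{winner}, $x$ and $y$ collide exactly when they have the same winner $i$ and $x_i\sim_iy_i$. A clock might still slow down when its weight grows, and a common winner might fail to produce a collision. Data processing makes both defects of second order in the weights.

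\begin{lemma}\label{defects}
For $v<w$ and $c$ in $\Q$, and $i\in I$, let
\begin{align*}
\alpha&=\E\big(e^{-cT_i(v)}-e^{-cT_i(w)}\big)_+,\\
\beta&=\E\big[e^{-cT_i(v)}\,\mathbf 1\{v\not\sim_iw\}\big].
\end{align*}
Then $\alpha+\beta\le vw/c^2$.
\end{lemma}
\begin{proof}
Compare $ve_i+ce_j$ with $we_i+ce_j$, for another $j\in I$. By Lemma~\ref{clocks}, $T_j(c)$ is independent of the data of $i$. A collision on $j$ has probability $c/(c+w)-\alpha$. A collision on $i$ requires $T_i(v)<T_j(c)$ and $v\sim_iw$, so its probability is at most $v/(c+v)-\beta$. By Lemma~\ref{lower} the total is at least $(c+v)/(c+w)$. Therefore
\[
\alpha+\beta\le\frac v{c+v}-\frac v{c+w}\le\frac{vw}{c^2}.\qedhere
\]
\end{proof}

Our last tool is de Haan's spectral representation \cite{dehaan}. Let $Z(t)$ be a countable family of random variables with $\Pr[Z(t)\le z]=e^{-c_t/z}$ for $z>0$. Suppose that, for every $n$, the pointwise maximum of $n$ independent copies of $Z$ has the law of $nZ$. Then there are nonnegative random variables $a(t)$ such that, for all finite lists $t_k$ and $z_k>0$,
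\begin{equation}\label{spectral}
\Pr[Z(t_k)\le z_k\ \forall k]=\exp\big(-\E\max_k a(t_k)/z_k\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
For an integer $m$, let $F$ be the set of divisors of $(m!)^m$, let $N=m\,(m!)^m$, and put $\epsilon_d=d/(N|F|)$. Every prime up to $m$ takes at least $m+1$ exponents in $F$. So for fixed $n$, the fraction $|F\setminus nF|/|F|=|nF\setminus F|/|F|$ tends to $0$ as $m\to\infty$.

A \emph{bundle} consists of $N/d$ working elements of \emph{share} $\epsilon_d$, for each $d\in F$. The shares sum to $1$, and each is at most $1/m$. Writing $\epsilon(\ell)$ for the share of $\ell$, the clock of the bundle is
\[
\mathbf T(w)=\min_\ell T_\ell\big(w\,\epsilon(\ell)\big).
\]
Let $\rho_m$ be its conditional law given $\rho$. This is a random point of the compact metrizable space $\mathcal N$ of laws on $[0,\infty]^{\Q}$ whose coordinate $w$ is exponential of rate $w$. We establish three facts about it.

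\emph{Monotonicity.} A difference of maxima is at most the sum of the positive parts of the differences. So for $v<w$, Lemma~\ref{defects} gives
\begin{equation}\label{mono}
\E\big(e^{-\mathbf T(v)}-e^{-\mathbf T(w)}\big)_+\le vw\sum_\ell\epsilon(\ell)^2\le \frac{vw}m .
\end{equation}

\emph{Scaling.} Condition on $\rho$. The minimum of $n$ independent bundle clocks is a minimum of independent processes $w\mapsto T(w\epsilon_d)$, with $nN/d$ of them for each $d\in F$. The process $\mathbf T(n\,\cdot)$ has the same description with $d\in nF$. Couple the two by sharing the processes with $d\in F\cap nF$. Each $d$ contributes the same total rate. So at any fixed $w$ the two minima differ with probability at most
\begin{equation}\label{scale}
2\,|F\setminus nF|/|F|\longrightarrow0 .
\end{equation}

\emph{Collisions.} For $\nu\in\mathcal N$ and rational $x,y$, let $\tau_\nu(x,y)$ be Kendall's tau of
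\[
\big(\min_iT^{(i)}(x_i/2),\ \min_iT^{(i)}(y_i/2)\big),
\]
where the $T^{(i)}$ are independent with law $\nu$. Ties have probability zero, so $\tau_\nu(x,y)$ is continuous in $\nu$. We claim that
\begin{equation}\label{limit}
S(x,y)=\lim_{m\to\infty}\E\,\tau_{\rho_m}(x,y).
\end{equation}

Split each element in the union of the supports into a red bundle and a blue bundle, each receiving half its weight. Call the new vectors $x',y'$, and call corresponding red and blue elements \emph{twins}. Then $S(x',y')=S(x,y)$ and $\sum_\ell x'_\ell y'_\ell\le|x||y|/m$. Let $p$ be the probability that $x'$ and $y'$ have the same winner, and $q$ the probability that their winners are twins.

Let $\sigma$ be $1$ if the winners share a color and $-1$ otherwise. Given $\rho$, the two colors are independent copies of each other, so $\E\sigma=\E\,\tau_{\rho_m}(x,y)$. Now consider the event that a given pair of twins contains the winner of $x'$ but not that of $y'$. Swapping their clocks preserves this event and the joint law, and it reverses $\sigma$. Such events contribute nothing to the mean, so $\E\sigma=p-q$.

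For every $L>0$, either some winning time exceeds $L$ or both are at most $L$. Hence
\[
q\le e^{-|x|L}+e^{-|y|L}+L^2\sum_\ell x'_\ell y'_\ell ,
\]
and $q\to0$.

Finally, $p-S(x,y)$ is the probability of a common winner $\ell$ with $x'_\ell\not\sim_\ell y'_\ell$. Put $c=\min(|x|,|y|)/2$. In the vector where $\ell$ has the smaller weight, its competitors have total weight at least $c$. The bound on $\beta$ in Lemma~\ref{defects} therefore gives
\[
0\le p-S(x,y)\le\sum_\ell x'_\ell y'_\ell/c^2\longrightarrow0 .
\]
This proves \eqref{limit}.

\emph{The limit.} Let $\pi$ be a subsequential limit of the laws of $\rho_m$. By \eqref{limit}, $S=\int\tau_\nu\,d\pi$ on rational pairs. The function $\nu\mapsto\E_\nu(e^{-T(v)}-e^{-T(w)})_+$ is continuous and nonnegative. By \eqref{mono} it vanishes $\pi$-almost everywhere for $v<w$, so $T$ is nonincreasing under almost every $\nu$.

Similarly, take a continuous function of finitely many coordinates. The absolute difference between its means on $T(n\,\cdot)$ and on the minimum of $n$ independent copies of $T$ is continuous in $\nu$. By \eqref{scale} it vanishes almost everywhere. Countably many such functions determine a law. So under almost every $\nu$ these two processes have the same law, for every $n$.

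Fix such a $\nu$, and for $t\in\Q$ define
\[
Z(t)=1/\inf\{w\in\Q:T(w)\le t\}.
\]
Since $T$ is nonincreasing with exponential marginals, $1/Z(t)$ is exponential of rate $t$, and the events $T(w)>t$ and $Z(t)\le1/w$ agree almost surely. The maximum of $n$ independent copies of $Z$ has the law of $nZ$. Thus \eqref{spectral} applies, with $\E\,a(t)=t$.

For $s<t$ we have $Z(s)\le Z(t)$, so \eqref{spectral} gives $\E\max(a(s),a(t))=t=\E\,a(t)$. Hence $a$ is nondecreasing. Its mean is continuous, so taking right limits extends it to a growth curve $a_\nu$. By \eqref{spectral} again,
\[
\Pr[T(v)>s,\ T(w)>t]=e^{-\E\max(va_\nu(s),\,wa_\nu(t))}.
\]
Theorem~\ref{match} now shows that $\tau_\nu=\J_{a_\nu}$ on rational pairs. Lemma~\ref{lower} applies to $S$ and to each $\J_{a_\nu}$, so bounded convergence extends the representation to all pairs.
\end{proof}

\section{Extremality of $\JW$ and $\JP$}

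The two known indices bound the whole family. Each can also be recognized from vectors with a single nonzero entry.

\begin{theorem}\label{ends}
Let $S$ satisfy (H), (J) and (D). Then:
\begin{enumerate}
\item $\JW\le S\le\JP$ on every pair.
\item $S=\JW$ if and only if $S(e_1,2e_1)=1/2$.
\item $S=\JP$ if and only if $S(e_1,2e_1)=S(e_1,3e_1)=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For every growth curve, Jensen's inequality and monotonicity give
\begin{align*}
\max(vs,wt)&\le\E\max(va(s),wa(t))\\
&\le vs+wt-\min(v,w)\min(s,t).
\end{align*}
The straight line attains the first bound and the single jump attains the second. Lemma~\ref{tau} and Theorem~\ref{main} give part 1. They also show that if $S$ attains a bound on some pair, then so does almost every $\J_{a_\nu}$. So for the nontrivial directions of parts 2 and 3 we may take $S=\J_a$.

For $(e_1,2e_1)$ and the single jump, the law in Theorem~\ref{match} has support $s\ge t\ge0$. Equality in Lemma~\ref{tau} gives $\E\min(a(s),2a(t))=t$ there. This minimum is at least $a(t)$, so almost surely $a(t)=0$ or $a(s)=a(t)$. The second bound above is then an equality for all $v,w$, and $\J_a=\JW$.

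For $(e_1,re_1)$ and the straight line, the support is the ray $s=rt$. Equality gives $\E\max(a(rt),ra(t))=rt$. Both arguments have mean $rt$, so $a(rt)=ra(t)$ almost surely. Taking $r=2$ and $r=3$, we get $a(t)=ta(1)$ on the dense set $\{2^j3^k:j,k\in\mathbb Z\}$, and everywhere by monotonicity. The first bound is then always an equality, and $\J_a=\JP$.
\end{proof}

A hashable $S$ is positive semidefinite, and $1-S$ obeys the triangle inequality. Neither condition alone can replace (H) in this theorem.

For the first, let $b=\sum_i\sqrt{x_iy_i}$ and consider
\[
\frac{b}{|x|+|y|-b}=\int_0^\infty b\,e^{tb}\,e^{-t|x|}e^{-t|y|}\,dt .
\]
This kernel is positive semidefinite and satisfies (J) and (D). On $(1,1)$ and $(1,4)$ it equals $3/4$, while $\JP=7/10$.

For the second, let $S_3(x,y)$ be the minimum of $\JP(Kx,Ky)$ over channels into three elements. It satisfies (J) and (D), and $1-S_3$ is a supremum of pseudometrics. Take $x=(1,1,1,1)$ and $y=(1,2,3,4)$, and suppose such a channel preserved $\JP$. By Lemma~\ref{tau} it would preserve $\Lambda$ on the support $t\le s\le4t$. It would also preserve $\Lambda$ outside that cone, where $\Lambda$ already has its least possible value $\max(|x|s,|y|t)$. But $\Lambda(\cdot,1)$ has four corners, and three elements allow at most three. So $S_3>\JP$ on this pair.

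\section{$\JP$ and the Jensen-Shannon Divergence}

By Theorem~\ref{ends}, $\JP$ has the highest recall in the family. We now determine the recall it guarantees at a given Jensen-Shannon divergence. The curve traced by two element distributions is used as an approximate bound in \cite{mj}, where a few pairs of web documents are seen to violate it.

We use natural logarithms. For distributions $x,y$, put $\phi(s)=\log\sum_i\max(x_ie^{-s},y_ie^{s})$. This function is convex and at least $|s|$, and $\phi(s)-|s|$ decays exponentially. We claim that
\begin{align}
1-\JP&=D(\phi):=\tfrac12\int(1-\phi'^2)\,ds,\label{D}\\
\JSD&=M(\phi):=\int\frac{e^{\phi}-e^{|s|}}{2\cosh s}\,ds.\label{M}
\end{align}
Between corners, $\phi''=1-\phi'^2$. At $e^{2s}=x_i/y_i$, element $i$ makes $\phi'$ jump by twice the $i$th term of $\JP$. Since $\phi'$ rises from $-1$ to $1$, \eqref{D} follows. We also see that $\phi''+\phi'^2-1$ is a nonnegative measure.

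For \eqref{M}, write $\JSD=\sum_iy_if(x_i/y_i)$, where $f(1)=f'(1)=0$ and $f''(\gamma)=1/(2\gamma(1+\gamma))$. Taylor's formula gives
\[
\JSD=\int_0^\infty\!\Big(\sum_i\max(x_i,\gamma y_i)-\max(1,\gamma)\Big)f''(\gamma)\,d\gamma,
\]
and we substitute $\gamma=e^{2s}$.

The extremal functions form a one parameter family. Choose either $s_0=0$ and $\kappa_0\ge1$, or $s_0>0$ and $\kappa_0=\tanh(s_0)/s_0$. Let $p=\tanh s$ on $[0,s_0]$. From $s_0$ onward, solve
\begin{equation}\label{ode}
p'=\kappa,\qquad\kappa'=\kappa\,(p-\tanh s),\qquad\kappa(s_0)=\kappa_0,
\end{equation}
until $p$ reaches $1$ at a time $s_1$, and put $p=1$ afterwards. Let $\phi_*$ be the even function with $\phi_*'=p$ on $[0,\infty)$ and $\phi_*(s_1)=s_1$.

To see that $s_1$ is finite, put $g=p-\tanh s$. The system $g'=\kappa-\cosh^{-2}s$, $\kappa'=\kappa g$ is cooperative. Since $\kappa_0\ge\cosh^{-2}s_0$, the constant $(0,\kappa_0)$ is a subsolution. Hence $g\ge0$ and $\kappa\ge\kappa_0$. This gives $s_1-s_0\le1/\kappa_0$, and also $\phi_*''+\phi_*'^2\ge1$.

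\begin{theorem}
Every pair of distributions with $1-\JP\ge D(\phi_*)$ has $\JSD\ge M(\phi_*)$. There are pairs for which $(1-\JP,\JSD)$ is arbitrarily close to $(D(\phi_*),M(\phi_*))$. As the parameter varies, $D(\phi_*)$ takes every value in $(0,1)$.
\end{theorem}
\begin{proof}
By \eqref{ode}, $\kappa=\lambda e^{\phi_*}/\cosh s$ on $[s_0,s_1]$ for a constant $\lambda>0$. Use this formula to define $\kappa$ everywhere. It equals $\kappa_0$ on $[-s_0,s_0]$.

Let $\zeta$ be the even function that equals $1$ for $|s|\ge s_0$ and solves $\zeta\tanh s-\zeta'/2=\kappa_0s$ on $[0,s_0]$. On that interval $\kappa_0s\le\tanh s$ by concavity, so
\begin{align*}
(\zeta/\cosh^2s)'&=-2\kappa_0s/\cosh^2s\le0,\\
((1-\zeta)/\cosh^2s)'&=2(\kappa_0s-\tanh s)/\cosh^2s\le0 .
\end{align*}
Comparing with the values at $s_0$ shows that $0<\zeta\le1$.

Subtract the nonnegative quantity $\int(1-\zeta)(\phi''+\phi'^2-1)$ from $4\lambda M(\phi)-2D(\phi)$, and integrate by parts. What remains is
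\[
\mathcal L(\phi)=4\lambda M(\phi)+\int\big[\zeta\,(\phi'^2-1)-\zeta'\phi'\big]\,ds ,
\]
which is convex in $\phi$. The subtracted quantity vanishes at $\phi_*$.

Put $\delta=\phi-\phi_*$ and $q=\zeta\phi_*'-\zeta'/2$. The function $q$ is continuous, with $q'=\kappa$ for $|s|<s_1$ and $q'=0$ for $|s|>s_1$. By convexity,
\[
\mathcal L(\phi)-\mathcal L(\phi_*)\ge2\int(\kappa\delta+q\delta')=2\int_{|s|>s_1}\kappa\delta\ge0,
\]
because $\phi\ge|s|=\phi_*$ in the last range. Hence $2\lambda(M(\phi)-M(\phi_*))\ge D(\phi)-D(\phi_*)$, which proves the bound.

For tightness, let $\mu=e^{\phi_*}(\phi_*''+\phi_*'^2-1)/2\ge0$. Integration by parts shows that $e^s\mu(s)$ and $e^{-s}\mu(s)$ are probability densities on $[-s_1,s_1]$, and that $\int e^{|s-u|}\mu(u)\,du=e^{\phi_*(s)}$. So this pair of densities has $\phi=\phi_*$. Discretize them on finer and finer partitions into intervals. The resulting convex functions converge to $\phi_*$, their derivatives converge almost everywhere, and all equal $|s|$ outside $[-s_1,s_1]$. Thus $D$ and $M$ converge.

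Finally, $D(\phi_*)$ is continuous along the family, whose two branches meet at $s_0=0$, $\kappa_0=1$. It is at most $1/\kappa_0$ on the first branch and at least $\tanh s_0$ on the second, so it covers $(0,1)$.
\end{proof}

As $\kappa_0\to\infty$, we have $\kappa/\kappa_0\to1$ uniformly on $[0,s_1]$. Then $D\sim2/(3\kappa_0)$ and $M\sim1/(6\kappa_0^2)$. For near duplicates the exact bound is therefore asymptotic to $\frac38(1-\JP)^2$, whereas the two element curve gives $\frac12(1-\JP)^2$.

\section{Conclusion}

Hashability, the Jaccard formula on sets and data processing leave one family of weighted MinHashes, running from $\JW$ to $\JP$. On probability distributions they leave only $\JP$, so the claim in \cite{mj} that it is the natural generalization holds as a uniqueness theorem.

We have not shown that the averaging measure in Theorem~\ref{main} is determined by $S$, and we make no claim about running time for a general growth curve. We also leave open whether $\JP$ remains the greatest similarity when (J) is weakened to the requirement that vectors with disjoint supports never collide.

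\begin{thebibliography}{19}
\bibitem{broder} A. Z. Broder, ``On the resemblance and containment of documents,'' in \emph{Compression and Complexity of Sequences}, 1997.
\bibitem{manasse} M. Manasse, F. McSherry, and K. Talwar, ``Consistent weighted sampling,'' Microsoft Research technical report, 2010.
\bibitem{ioffe} S. Ioffe, ``Improved consistent sampling, weighted minhash and L1 sketching,'' in \emph{ICDM}, 2010.
\bibitem{mj} R. Moulton and Y. Jiang, ``Maximally consistent sampling and the Jaccard index of probability distributions,'' in \emph{ICDM Workshops}, 2018. arXiv:1809.04052.
\bibitem{angel} O. Angel and Y. Spinka, ``Pairwise optimal coupling of multiple random variables,'' arXiv:1903.00632, 2019.
\bibitem{daliri} M. Daliri, C. Musco, and A. T. Suresh, ``Coupling without communication and drafter-invariant speculative decoding,'' arXiv:2408.07978, 2024.
\bibitem{ertl} O. Ertl, ``ProbMinHash: A class of locality-sensitive hash algorithms for the (probability) Jaccard similarity,'' arXiv:1911.00675, 2019.
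\bibitem{chum} O. Chum, J. Philbin, and A. Zisserman, ``Near duplicate image detection: min-hash and tf-idf weighting,'' in \emph{BMVC}, 2008.
\bibitem{bm} A. Z. Broder and M. Mitzenmacher, ``Completeness and robustness properties of min-wise independent permutations,'' \emph{Random Structures \& Algorithms}, vol. 18, 2001.
\bibitem{charikar} M. Charikar, ``Similarity estimation techniques from rounding algorithms,'' in \emph{STOC}, 2002.
\bibitem{bavarian} M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest, and M. Sudan, ``Optimality of correlated sampling strategies,'' \emph{Theory of Computing}, vol. 16, 2020.
\bibitem{yellott} J. I. Yellott, ``The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution,'' \emph{J. Math. Psychology}, vol. 15, 1977.
\bibitem{oberst} M. Oberst and D. Sontag, ``Counterfactual off-policy evaluation with Gumbel-max structural causal models,'' in \emph{ICML}, 2019.
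\bibitem{cencov} N. N. \v{C}encov, \emph{Statistical Decision Rules and Optimal Inference}. American Mathematical Society, 1982.
\bibitem{petz} D. Petz, ``Monotone metrics on matrix spaces,'' \emph{Linear Algebra Appl.}, vol. 244, 1996.
\bibitem{drs} C. Dombry, M. Ribatet, and S. Stoev, ``Probabilities of concurrent extremes,'' \emph{J. Amer. Statist. Assoc.}, vol. 113, 2018.
\bibitem{nelsen} R. B. Nelsen, \emph{An Introduction to Copulas}, 2nd ed. Springer, 2006.
\bibitem{arrow} K. J. Arrow, \emph{Social Choice and Individual Values}. Wiley, 1951.
\bibitem{dehaan} L. de Haan, ``A spectral representation for max-stable processes,'' \emph{Ann. Probab.}, vol. 12, 1984.
\end{thebibliography}

\end{document}
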